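# A Short Proof of the Iteration Bound for a Kernel-Based Full-NT-Step Infeasible Interior-Point Algorithm for SDP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained analysis of the infeasible interior-point algorithm of Bouali and Kabbaj for semidefinite programming (SDP). The algorithm and its parameters are unchanged, and every kernel parameter $p\in[0,1]$ is covered. As usual, we assume that there is an optimal pair with zero duality gap whose sum is dominated by the starting matrix. One elementary matrix lemma handles positivity and proximity for both kinds of Nesterov-Todd (NT) step, and one orthogonality relation bounds the feasibility direction. Each main iteration needs at most one centering step. For matrices of order $n$, at most $2\lceil 8nL\rceil+2$ steps are taken, where $L>0$ is the logarithm of the ratio of the initial error to the required accuracy. The original bound $24nL$ is obtained in its rounded form $3\lceil 8nL\rceil$ for all $L>0$, and without rounding for $L\ge 1/(2n)$.

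**Keywords:** Semidefinite Programming; Infeasible Interior-Point Methods; Nesterov-Todd Direction; Kernel Functions; Iteration Bound

## 1. Introduction

Let $C,A_1,\dots,A_m\in\mathbb S^n$ and $b\in\mathbb R^m$, with the $A_i$ linearly independent. We study the pair

$$(P)\quad \min\{Tr(CX):\ Tr(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(D)\quad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

Roos [1] introduced a full-step infeasible method for linear optimization, and Mansouri and Roos [2] carried it over to SDP. Feasibility steps induced by kernel functions were studied by Liu and Sun [3], Bouali and Kabbaj [4] and Kheirfam [5]. Later, Roos [6] and, for SDP, Pirhaji *et al.* [7] obtained simpler methods that make no centering steps. The algorithm of [4] is not of that type, as an example in Section 5 shows.

Our subject is the main result of [4]. It bounds the number of inner iterations by $24nL$, under assumption (1) and with $L$ as in (2) below. Its proof uses a determinant argument along the step, inequalities for traces of inverses and for eigenvalues of sums, and a convexity lemma. It also imports the quadratic convergence of centering from de Klerk [8] and the estimates for an auxiliary matrix from [2].

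We use none of these results. We write the scaled iterates after any step as $M+E$ and $M-E$, where $M$ is explicit. Positivity, proximity and the duality gap are then all read from the single matrix $M^2-E^2-I$, and only the norm of $E$ remains to be bounded. A feasibility step takes the proximity from at most $1/16$ to at most $1/4$, and one centering step takes it back.

Several ingredients are known. Working with the sum and difference of the scaled directions is familiar from Darvay [9]. Discarding a skew-symmetric part is standard in SDP; see Monteiro [10] and de Klerk [8]. Comparison with the segment from an optimal solution to the starting point is used by Mizuno [11], in [1,2], and recently by Lee and Yun [12], who shift the directions as we do in Lemma 3. Our contribution is the shorter argument built from these ingredients, and the smaller step count that it gives.

We write $\langle Y,Z\rangle=Tr(YZ)$ on $\mathbb S^n$, and $\|\cdot\|$ is the Frobenius or Euclidean norm. We freely use that $\langle Y,Z\rangle\ge0$ and $\|Y\|\le Tr(Y)$ for $Y,Z\succeq0$, and that $\|Y^2\|\le\|Y\|^2$ for $Y\in\mathbb S^n$.

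## 2. The Statement of the Algorithm

Throughout, we assume that $(P)$ and $(D)$ have optimal solutions $X^*$ and $(y^*,S^*)$, and that $\zeta>0$ is given, such that

$$\langle X^*,S^*\rangle=0,\qquad X^*+S^*\preceq\zeta I. \tag{1}$$

This is the setting of [4], where the zero gap is implicit. The starting point is $(X^0,y^0,S^0)=(\zeta I,0,\zeta I)$. The residuals of a triple $(X,y,S)$ are

$$r_b=\big(b_i-\langle A_i,X\rangle\big)_{i=1}^m,\qquad R_C=C-\sum_{i=1}^m y_iA_i-S,$$

with initial values $r_b^0$ and $R_C^0$. For an accuracy $\varepsilon>0$ we put

$$L:=\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|R_C^0\|\}}{\varepsilon}. \tag{2}$$

### 2.1. The NT Scaling and the Proximity Measure

For $X,S\succ0$ and $\mu>0$, let $P=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$ and $D=P^{1/2}$. Since $PSP=X$, we may define

$$V:=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad \delta(X,S;\mu):=\frac12\|V^{-1}-V\|.$$

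The matrix $V^2$ is similar to $XS/\mu$. In terms of the eigenvalues $\lambda_i$ of $XS/\mu$, therefore,

$$4\delta(X,S;\mu)^2=\sum_{i=1}^n\frac{(\lambda_i-1)^2}{\lambda_i}. \tag{3}$$

### 2.2. The Perturbed Problem

A triple has *level* $\nu$ if its residuals are $\nu r_b^0$ and $\nu R_C^0$. These are the linear constraints of the perturbed problems in [2,4]. To the level $\nu$ we always attach $\mu=\nu\zeta^2$.

If $(X,y,S)$ and $(X',y',S')$ have the same level, then $X-X'$ is orthogonal to every $A_i$, while $S-S'$ lies in their span. Hence

$$\langle X-X',\,S-S'\rangle=0. \tag{4}$$

We need no other property of the perturbed problems.

### 2.3. The Steps Induced by the Kernel Function

The kernel function of [4] is

$$\psi(t)=\frac{t^2-1}{2}-\int_1^t s^{-p}\,ds,\qquad p\in[0,1],$$

so that $-\psi'(t)=t^{-p}-t$. Let $(X,y,S)$ have level $\nu\in(0,1]$, with $X,S\succ0$. For $\theta\in[0,1)$, put $\nu^+=(1-\theta)\nu$ and $\mu^+=(1-\theta)\mu$. We scale primal matrices $Y$ and dual matrices $Z$ by

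$$Y\mapsto \frac{D^{-1}YD^{-1}}{\sqrt{\mu^+}},\qquad Z\mapsto\frac{DZD}{\sqrt{\mu^+}}. \tag{5}$$

This preserves definiteness and semidefiniteness, and it divides $\langle Y,Z\rangle$ by $\mu^+$. It sends both $X$ and $S$ to $W:=V/\sqrt{1-\theta}$, which is the matrix $\tilde V$ of [4].

The *$(\theta,p)$-step* leads to the triple $(X^+,y^+,S^+)=(X+\Delta X,y+\Delta y,S+\Delta S)$ of level $\nu^+$ for which the images $D_X,D_S$ of $\Delta X,\Delta S$ under (5) satisfy

$$D_X+D_S=W^{-p}-W. \tag{6}$$

These conditions form a square linear system. In its homogeneous version, $D_X$ and $D_S$ are orthogonal with sum zero, so both vanish, and then $\Delta y=0$. Thus the step exists and is unique.

The *feasibility step* of [4] is the $(\frac1{8n},p)$-step. The *centering step* is the $(0,1)$-step. **Figure 1** states the algorithm. Every step, of either kind, counts as an inner iteration.

```
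Input: ζ > 0, ε > 0, p ∈ [0,1];  θ = 1/(8n), τ = 1/16.
(X, y, S) := (ζI, 0, ζI);  ν := 1;  μ := ζ².
while max{Tr(XS), ‖r_b‖, ‖R_C‖} ≥ ε do
    take a feasibility step;
    ν := (1 − θ)ν;  μ := (1 − θ)μ;
    while δ(X, S; μ) > τ do
        take a centering step.
```

**Figure 1.** The algorithm of Bouali and Kabbaj.

## 3. Some Technical Results

For any $(\theta,p)$-step, define

$$U:=\frac{D_X+D_S}{2}=\frac{W^{-p}-W}{2},\qquad E:=\frac{D_X-D_S}{2},\qquad M:=\frac{W^{-p}+W}{2}\succ0.$$

The scaling (5) sends $X^+$ to $M+E$ and $S^+$ to $M-E$. Put

$$H:=M^2-E^2-I=(W^{1-p}-I)+U^2-E^2. \tag{7}$$

**Lemma 1** *If $h:=\|H\|<1$, then $X^+,S^+\succ0$,*

$$4\delta(X^+,S^+;\mu^+)^2\le\frac{h^2}{1-h},\qquad\text{and}\qquad \langle X^+,S^+\rangle=\big(n+Tr(H)\big)\mu^+.$$

*Proof.* Since $M^2-E^2=I+H\succ0$, we have $\|Ex\|<\|Mx\|$ for all $x\ne0$. An eigenvector $x$ of $M\pm E$ with eigenvalue $\lambda\le0$ would give $\|Ex\|=\|(M-\lambda I)x\|\ge\|Mx\|$. Hence $M\pm E\succ0$, that is, $X^+,S^+\succ0$.

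It follows that the eigenvalues $\lambda_i$ of $X^+S^+/\mu^+$ are real. This matrix is similar to

$$(M+E)(M-E)=I+H+N,$$

where $N=EM-ME$ is skew-symmetric. Taking traces gives the last assertion. Moreover,

$$\sum_{i=1}^n(\lambda_i-1)^2=Tr\big((H+N)^2\big)=\|H\|^2-\|N\|^2\le h^2.$$

In particular, $\lambda_i\ge1-h$ for all $i$, and (3) gives the bound on $\delta$. ∎

The classical quadratic convergence of centering [8] is a special case.

**Corollary 2** *If $\delta:=\delta(X,S;\mu)\le1/4$, then the centering step gives $X^+,S^+\succ0$, $\delta(X^+,S^+;\mu)\le\delta^2$ and $\langle X^+,S^+\rangle=n\mu$.*

*Proof.* By (4), $D_X$ and $D_S$ are orthogonal, so $\|E\|=\|U\|=\delta$. Here $H=U^2-E^2$. Thus $Tr(H)=0$ and $h^2\le\|U^2\|^2+\|E^2\|^2\le2\delta^4$. So $h\le1/2$ and $h^2/(1-h)\le4\delta^4$. Now apply Lemma 1. ∎

## 4. Analysis of the Feasibility Step

In this section $\theta=1/(8n)$ and $p\in[0,1]$. The step starts from a triple of level $\nu\in(0,1]$ with $X,S\succ0$.

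### 4.1. Upper Bound for $\|E\|$

**Lemma 3** *One has*

$$\|E\|\le\|U\|+\theta\,\frac{\langle X,S\rangle+n\mu}{\mu^+\lambda_{\min}(W)}.$$

*Proof.* The triple $(X_t,y_t,S_t):=(1-t)(X^*,y^*,S^*)+t(\zeta I,0,\zeta I)$ has level $t$. Put

$$F:=X_\nu-X_{\nu^+}=\theta\nu(\zeta I-X^*),\qquad G:=S_\nu-S_{\nu^+}=\theta\nu(\zeta I-S^*).$$

By (1), we have $0\preceq F\preceq\theta X_\nu$, $\ 0\preceq G\preceq\theta S_\nu$, and

$$\langle X_\nu,S_\nu\rangle=n\nu^2\zeta^2+\nu(1-\nu)\zeta\,Tr(X^*+S^*)\le n\mu. \tag{8}$$

Let $\tilde F,\tilde G\succeq0$ be the images of the primal matrix $F$ and the dual matrix $G$ under (5). The triple $(X-F,\,y-y_\nu+y_{\nu^+},\,S-G)$ has level $\nu^+$, as does $(X^+,y^+,S^+)$. By (4), $D_X+\tilde F$ and $D_S+\tilde G$ are orthogonal, so their difference and their sum have the same norm:

$$\|2E+\tilde F-\tilde G\|=\|2U+\tilde F+\tilde G\|.$$

Hence $\|E\|\le\|U\|+\|\tilde F\|+\|\tilde G\|\le\|U\|+Tr(\tilde F+\tilde G)$. Finally,

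$$\begin{aligned}
\mu^+\lambda_{\min}(W)\,Tr(\tilde F+\tilde G)&\le\mu^+\langle W,\tilde F+\tilde G\rangle=\langle F,S\rangle+\langle X,G\rangle\\
&\le\theta\big(\langle X_\nu,S\rangle+\langle X,S_\nu\rangle\big)=\theta\big(\langle X,S\rangle+\langle X_\nu,S_\nu\rangle\big),
\end{aligned}$$

where the last equality is (4) at level $\nu$. Together with (8), this proves the lemma. ∎

### 4.2. The Effect of the Feasibility Step

A main iteration may contain no centering step, and then $\langle X,S\rangle$ need not equal $n\mu$ at its end. We therefore carry along a bound on this quantity.

**Lemma 4** *If $\delta(X,S;\mu)\le1/16$ and $\langle X,S\rangle\le(n+\frac14)\mu$, then the feasibility step gives*

$$X^+,S^+\succ0,\qquad \delta(X^+,S^+;\mu^+)\le\tfrac14,\qquad \langle X^+,S^+\rangle\le\big(n+\tfrac14\big)\mu^+.$$

*Proof.* Each eigenvalue $v$ of $V$ satisfies $|v-v^{-1}|\le\frac18$, so $\frac{15}{16}\le v\le\frac{16}{15}$. From $|v-1|=\frac{v}{v+1}|v-v^{-1}|$ we get $\|V-I\|\le\frac{16}{31}\cdot\frac18<\frac1{15}$.

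Write $W=cV$ with $c=(1-\theta)^{-1/2}$. Then $c^2\le1+\frac1{7n}$, so $1\le c\le1+\frac1{14n}\le\frac{15}{14}$, and

$$\|W-I\|\le c\|V-I\|+(c-1)\sqrt n\le\frac1{14}+\frac1{14}=\frac17.$$

Each eigenvalue $w$ of $W$ is at least $\frac{15}{16}$. As $p\in[0,1]$,

$$|w^{1-p}-1|\le|w-1|,\qquad |w^{-p}-w|\le|w^{-1}-w|=(1+w^{-1})|w-1|. \tag{9}$$

Thus $\|W^{1-p}-I\|\le\frac17$ and $\|U\|\le\frac{31}{30}\cdot\frac17<\frac3{20}$. Since $\mu/\mu^+=c^2$, Lemma 3 gives

$$\|E\|\le\frac3{20}+\frac{\theta(2n+\frac14)\,c}{\lambda_{\min}(V)}\le\frac3{20}+\frac9{32}\cdot\frac{15}{14}\cdot\frac{16}{15}=\frac{33}{70}.$$

By (7),

$$h\le\frac17+\Big(\frac3{20}\Big)^2+\Big(\frac{33}{70}\Big)^2<\frac7{18},\qquad\text{so}\qquad\frac{h^2}{1-h}<\frac{49}{198}<\frac14.$$

Lemma 1 now yields the first two assertions.

For the third, let $g\ge0$ be any number with $\langle X,S\rangle\le(n+g)\mu$. Then $Tr(W^2)-n\le c^2(n+g)-n=c^2(g+\frac18)$. Concavity of $s\mapsto s^{(1-p)/2}$ gives $w^{1-p}-1\le\frac{1-p}2(w^2-1)$. Hence, by (7),

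$$Tr(H)\le\frac{c^2}2\Big(g+\frac18\Big)+\|U\|^2. \tag{10}$$

For $g=\frac14$, the right-hand side is at most $\frac3{14}+\frac9{400}<\frac14$. ∎

### 4.3. Iteration Bound

**Theorem 5** *Assume (1). Let $p\in[0,1]$, let $L>0$ be given by (2), and put $K=\lceil8nL\rceil$. The algorithm in Figure 1 keeps $X$ and $S$ positive definite and takes at most one centering step in each main iteration. It stops, with $Tr(XS)$, $\|r_b\|$ and $\|R_C\|$ all below $\varepsilon$, after at most*

$$\min\{2K+2,\ 3K\}$$

*inner iterations. In particular, if $L\ge1/(2n)$, their number is at most*

$$24n\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|R_C^0\|\}}{\varepsilon}.$$

*Proof.* The hypotheses of Lemma 4 hold at the starting point. By that lemma and Corollary 2, they hold again after a feasibility step and at most one centering step. By induction, they hold after every main iteration.

After $k\ge K$ main iterations we have $\nu=(1-\theta)^k<e^{-L}$, so $n\mu$, $\|r_b\|$ and $\|R_C\|$ are below $\varepsilon$. If iteration $k$ contains a centering step, then $Tr(XS)=n\mu$ and the algorithm stops. In any case it stops by the end of iteration $K+2$, because

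$$\big(n+\tfrac14\big)(1-\theta)^2=n(1+2\theta)(1-\theta)^2\le n.$$

So there are at most $K+2$ feasibility steps and at most $K$ centering steps. The total $2K+2$ is less than $16nL+4$, which is at most $24nL$ if $L\ge1/(2n)$. Also, $2K+2\le3K$ if $K\ge2$.

It remains to show that three steps suffice when $K=1$. A centering step in either of the first two iterations ends the run within three steps, so suppose there is none. In the first step $W=cI$, so $\|U\|\le\frac1{14}$ by (9), and (10) with $g=0$ gives $Tr(H)\le\frac{15}{196}$. If there is a second step, (10) gives

$$Tr(H)\le\frac{c^2}2\Big(\frac{15}{196}+\frac18\Big)+\frac9{400}<\frac{c^2}8=n(c^2-1).$$

After that step $Tr(XS)<nc^2(1-\theta)^2\zeta^2=n(1-\theta)\zeta^2<\varepsilon$, and the algorithm stops. ∎

Rounding cannot be omitted for every $L>0$: at least one step is taken, whereas $24nL$ tends to zero with $L$.

## 5. Concluding Remarks

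The iteration bound of [4] follows from Lemma 1 and the orthogonality relation (4). The leading constant improves from 24 to 16, with the feasibility steps included in the count. If one centering step is taken in every main iteration, so that $Tr(XS)=n\mu$ at the end of each, the same proof gives at most $K$ main iterations and $2K$ inner iterations.

The algorithm in Figure 1 does sometimes need its centering step. Take $n=m=1$, $A_1=b_1=\zeta=1$, $C=0$ and $p=0$. Then $\Delta X=0$ throughout, and a feasibility step replaces the scalar $V$ by $\sqrt{cV}$, where $c=\sqrt{8/7}$. Without centering, $V$ would tend to $c$, and $\delta$ would tend to $1/\sqrt{224}>1/16$. So the bound of one centering step per main iteration is attained when $\varepsilon$ is small enough.

## REFERENCES

[1] C. Roos, "A Full-Newton Step O(n) Infeasible Interior-Point Algorithm for Linear Optimization," *SIAM Journal on Optimization*, Vol. 16, No. 4, 2006, pp. 1110-1136.

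[2] H. Mansouri and C. Roos, "A New Full-Newton Step O(n) Infeasible Interior-Point Algorithm for Semidefinite Optimization," *Numerical Algorithms*, Vol. 52, No. 2, 2009, pp. 225-255.

[3] Z. Liu and W. Sun, "A Full-NT-Step Infeasible Interior-Point Algorithm for SDP Based on Kernel Functions," *Applied Mathematics and Computation*, Vol. 217, No. 10, 2011, pp. 4990-4999.

[4] S. Bouali and S. Kabbaj, "A New Full-NT-Step Infeasible Interior-Point Algorithm for SDP Based on a Specific Kernel Function," *Applied Mathematics*, Vol. 3, 2012.

[5] B. Kheirfam, "A Full Nesterov-Todd Step Infeasible Interior-Point Algorithm for Symmetric Optimization Based on a Specific Kernel Function," *Numerical Algebra, Control and Optimization*, Vol. 3, No. 4, 2013, pp. 601-614.

[6] C. Roos, "An Improved and Simplified Full-Newton Step O(n) Infeasible Interior-Point Method for Linear Optimization," *SIAM Journal on Optimization*, Vol. 25, No. 1, 2015, pp. 102-114.

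[7] M. Pirhaji, H. Mansouri and M. Zangiabadi, "A Full NT-Step Infeasible Interior-Point Algorithm for Semidefinite Optimization," *RAIRO Operations Research*, Vol. 51, No. 3, 2017, pp. 533-545.

[8] E. de Klerk, "Aspects of Semidefinite Programming," Kluwer Academic Publishers, Dordrecht, 2002.

[9] Zs. Darvay, "New Interior Point Algorithms in Linear Programming," *Advanced Modeling and Optimization*, Vol. 5, No. 1, 2003, pp. 51-92.

[10] R. D. C. Monteiro, "Primal-Dual Path-Following Algorithms for Semidefinite Programming," *SIAM Journal on Optimization*, Vol. 7, No. 3, 1997, pp. 663-678.

[11] S. Mizuno, "Polynomiality of Infeasible-Interior-Point Algorithms for Linear Programming," *Mathematical Programming*, Vol. 67, 1994, pp. 109-119.

[12] J. Lee and S. Yun, "Unified Infeasible Interior-Point Methods for $P_*(\kappa)$-Linear Complementarity Problems via Algebraically Equivalent Transformations," preprint, arXiv:2612.43763.
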